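\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\Roman*)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\toP}{\stackrel{\mathrm P}{\to}}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp Observation Windows for the Variance Plot Estimator\\ for (In)Finite-Variance Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance plot estimates the memory of a time series by a log-log regression over a window $[n_1,n_2]$ of block lengths. Oesting, Rapp and Spodarev stated its consistency under second-order assumptions for windows $[n^\delta,mn^\delta]$. Their bound on $\delta$ depends on the unknown memory and is below $2/5$ under long range dependence (LRD).

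We show that second-order assumptions do not suffice, and we replace their theorem by an error bound that holds simultaneously for all windows up to a given length. For associated LRD time series with $p$ moments, a window with $n_2\to\infty$ and $n_2=o(n)$ guarantees consistency if and only if $n_2=O(n^{(p-2)/(2p-2)})$. For bounded ones the condition is $n_2=o(\sqrt n)$. Neither the memory nor $n_1$ enters, and the window may be chosen from the data. For $2<p<\infty$ the estimator attains the minimax rate. For linear and LRD subordinated Gaussian time series the range extends to $n_2=o(n)$. Finally, we justify LRD detection from excursions above empirical quantiles, without moment assumptions.
\end{abstract}

\section{Introduction}

A stationary finite-variance time series $X=\{X(k),k\in\Z\}$ is commonly called long range dependent if its autocovariance function has the form
\[
\gamma(k)=L_\gamma(k)k^{2d-1},\qquad k\ge1,
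\]
with $L_\gamma$ slowly varying and $d\in(0,1/2)$. The variance of the sample mean $\bar X_l$ is then regularly varying with index $\theta=2d-1>-1$, and inference designed for the index $-1$ is invalid. The variance plot estimator $\hat\theta_n$ uses this directly. It estimates $\Var(\bar X_l)$ from blocks of a sample of size $n$ and regresses the logarithm of the estimate on $\log l$, $l=n_1,\dots,n_2$. Early treatments are \cite{TT} and, for Gaussian series, \cite{GRS}. In practice the window $[n_1,n_2]$ is picked by looking at the plot.

Oesting, Rapp and Spodarev \cite{ORS} proposed to apply this estimator to bounded transforms of infinite-variance series, in order to detect LRD in the sense of \cite{KS}. Such transforms are neither Gaussian nor linear, so a general consistency theorem is needed. Their main result \cite[Theorem 3]{ORS} concerns stationary non-deterministic series with a spectral density, $d\neq0$ and $L_\gamma(k)\to c_\gamma\ne0$. It asserts that $\hat\theta_n\toP\theta$ if
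\begin{equation}\label{eq:ors}
n_1=n^\delta,\quad n_2=mn_1,\quad m>1,\quad
0<\delta<\min\Big\{\frac{2|\theta|}{4|\theta|+1},\frac{|\theta|}{|\theta|+(|\theta|-1)_++1}\Big\}.
\end{equation}
The bound on $\delta$ tends to zero with $\theta$, so no single window is admissible for all LRD series. Condition \eqref{eq:ors} also excludes data-dependent windows and the choice $n_1=1$, which performs best in the simulations of \cite{ORS}.

In this paper, we remove these restrictions and find the exact range of windows. A correction is needed first: the assertion above is false in its stated generality, for every $\delta$ and even for ergodic series (Theorem \ref{thm:sharp}). Information beyond the autocovariance must therefore enter. Our main result, Theorem \ref{thm:main}, uses the marginal tail and the variance of averages of Lipschitz functions of two observations. For associated series, the setting in which \cite{ORS} reduce the infinite-variance problem to a finite-variance one, this variance is controlled by $\gamma$. With $p$ moments, the critical exponent for $n_2$ turns out to be
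\begin{equation}\label{eq:dp}
\delta_p=\frac{p-2}{2p-2}\quad(2\le p<\infty),\qquad \delta_\infty=\frac12 .
\end{equation}
It does not depend on $\theta$, and $n_1$ may be any integer between $1$ and $n_2-1$.

Section \ref{sec:pre} fixes the assumptions and defines the estimator. Section \ref{sec:cons} contains the consistency results, for finite and for infinite variance. Section \ref{sec:opt} shows that the range of windows and the rate are optimal. Section \ref{sec:disc} compares the results with earlier work. The theorems are proved in Appendices \ref{app:main}--\ref{app:minimax}.

\section{Preliminaries}\label{sec:pre}

Stationarity is meant in the strict sense. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Long Range Dependence}

For a stationary finite-variance series put $V_0=0$ and
\[
v_l=\Var(\bar X_l),\qquad V_l=l^2v_l,\qquad \Gamma_l=V_l-V_{l-1}=\sum_{|k|<l}\gamma(k),\qquad l\ge1.
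\]

\begin{Definition}
A stationary finite-variance series satisfies \emph{condition (R)} with index $\theta\in(-2,0)$ if $\Gamma_l$ is eventually positive and regularly varying with index $1+\theta$.
\end{Definition}

\begin{Remark}
We use Karamata's theorem and Potter's bounds \cite[Section 1.5]{BGT}.
\begin{enumerate}
\item Condition (R) holds if $\gamma(k)=L_\gamma(k)k^{2d-1}$ with $|d|<1/2$, whether or not $L_\gamma$ converges. It holds with $\theta=-1$ for every summable $\gamma$ with positive sum. So it is weaker than the assumptions of \cite{ORS}, and $\theta$ has the same meaning as there.
\item Under (R) we have $l\Gamma_l/V_l\to2+\theta$ and $V_l\to\infty$. All $V_l$, $l\geq1$, are positive, since one vanishing $V_l$ would make the sequence bounded. Hence there are $0<\kappa\le\kappa'<2$ with
\begin{equation}\label{eq:P}
c(l/h)^{\kappa}\le V_l/V_h\le C(l/h)^{\kappa'},\qquad |\Gamma_l|\le Clv_l,\qquad 1\le h\le l.
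\end{equation}
If $\theta>-1$, we take $\kappa>1$.
\end{enumerate}
\end{Remark}

Following \cite{KS}, a stationary series with arbitrary marginals is called \emph{IE-LRD} if there is a finite measure $\nu$ with
\[
\sum_{k\ne0}\iint\big|\Cov(\one\{X(0)>u\},\one\{X(k)>u'\})\big|\,\nu(\mathrm du)\,\nu(\mathrm du')=\infty .
\]

\subsection{Associated and Subordinated Gaussian Time Series}

A series is \emph{associated} if any two square-integrable, coordinatewise non-decreasing functions of finitely many of its values have non-negative covariance. Independent variables are associated. Association is preserved under independent unions, non-decreasing maps and limits in distribution \cite{EPW}. Examples are linear processes with non-negative coefficients and arbitrary independent innovations, Gaussian series with $\gamma\ge0$ \cite{Pitt}, and max-stable series \cite{MO}.

\begin{Definition}
For a stationary finite-variance series with mean $\mu$, let
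\[
\tau_{n,l}^2=\max_{0\le k\le l}\ \sup_g\ \Var\Big(\frac1n\sum_{t=1}^ng\big(X(t),X(t+k)\big)\Big),
\]
where $g$ ranges over the functions with $|g(x,y)-g(x',y')|\le|x-x'|+|y-y'|$. Let
\[
\omega(\tau)=\inf_{K\ge1}\Big\{K\tau+\E\big[(X(0)-\mu)^2\one\{|X(0)-\mu|>K\}\big]\Big\}.
\]
We say that \emph{condition (D)} holds if $\tau_{n,n}^2=O(v_n)$.
\end{Definition}

One always has $v_n\le\tau_{n,l}^2\le4\gamma(0)$. Thus (D) says that Lipschitz functions of pairs have no longer memory than $X$ itself. The next lemma rests on well-known arguments of Newman \cite{New} and Arcones \cite{Arc}.

\begin{Lemma}\label{lem:D}
\begin{enumerate}
\item If $X$ is associated, then $\tau_{n,l}^2\le4v_n$ for all $n,l$.
\item Let $X(k)=G(Y(k))$ have finite variance, where $Y$ is a standardized stationary Gaussian series with autocovariance $r(k)\to0$. Then (D) holds if $G$ has Hermite rank $q=1$ and $r\ge0$, or if $G$ is even with Hermite rank $q=2$.
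\end{enumerate}
\end{Lemma}

\begin{proof}
(I) Let $A$ be the average in the definition of $\tau_{n,l}$, and let $B=n^{-1}\sum_{t=1}^n(X(t)+X(t+k))$. Both $B+A$ and $B-A$ are non-decreasing functions of $X$. Hence $\Var B-\Var A=\Cov(B+A,B-A)\ge0$, and $\Var B\le4v_n$.

(II) Put $U_t=(Y(t),Y(t+k))$. Since $\sup_{k\ne0}|r(k)|<1$, the largest canonical correlation $\varrho_t$ of $U_0$ and $U_t$ is at most $C(|r(t)|+|r(t-k)|+|r(t+k)|)$, uniformly in $k$. Write $g(X(t),X(t+k))=f(U_t)$, and note that $f$ is even if $G$ is. Expansion in Hermite polynomials of the canonical variables gives $|\Cov(f(U_0),f(U_t))|\le4\gamma(0)\varrho_t^q$. In both cases $\gamma\ge c|r|^q$. Therefore $\tau_{n,n}^2\le C\Gamma_{2n+1}/n\le Cv_{4n}\le Cv_n$.
\end{proof}

\subsection{Variance Plot}

Let $\bar B_{k,l}$ be the mean of $X(k),\dots,X(k+l-1)$, and let $\hat\mu_{n,l}$ be the average of these means over $k=1,\dots,n-l+1$. As in \cite{ORS}, put
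\[
S_l^2=\frac1{n-l+1}\sum_{k=1}^{n-l+1}(\bar B_{k,l}-\hat\mu_{n,l})^2 .
\]
The estimator $\hat\theta_n(n_1,n_2)$ is the least squares slope of $\log S_l^2$ on $\log l$, $l=n_1,\dots,n_2$. We set it to $+\infty$ if one of these $S_l^2$ vanishes. The slope obtained with $v_l$ in place of $S_l^2$ is denoted by $\theta(n_1,n_2)$.

\begin{Definition}
The variance plot is \emph{consistent up to $b_n$} if, for every sequence $a_n\to\infty$,
\begin{equation}\label{eq:unif}
\max\big\{|\hat\theta_n(n_1,n_2)-\theta|:\ 1\le n_1<n_2,\ a_n\le n_2\le b_n\big\}\toP0 ,
\end{equation}
where $\max\emptyset=0$.
\end{Definition}

This property implies consistency for every data-dependent window such that $n_2\le b_n$ and $n_2\to\infty$ in probability. In particular, it covers windows chosen by inspecting the plot.

\section{Consistency under LRD}\label{sec:cons}

We begin with the main result. It needs neither a spectral density nor non-determinism.

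\begin{Theorem}\label{thm:main}
Let $X$ satisfy (R), and let $b_n\ge2$ be integers such that
\begin{equation}\label{eq:Delta}
\Delta_n:=\frac{\omega(\tau_{n,b_n})+b_n/n}{v_{b_n}}\to0 .
\end{equation}
Then the variance plot is consistent up to $b_n$, and
\begin{equation}\label{eq:rate}
\max_{1\le n_1<n_2\le b_n}|\hat\theta_n(n_1,n_2)-\theta(n_1,n_2)|=O_{\mathrm P}(\Delta_n).
\end{equation}
Condition \eqref{eq:Delta} holds in the following cases.
\begin{enumerate}
\item $X$ is ergodic, and $b_n\to\infty$ slowly enough, depending on the law of $X$.
\item $X$ is associated or, more generally, satisfies (D) and $\theta\ge-1$. Further, $X(0)\in\mathcal L^p$ with $2<p\le\infty$, and $b_n=O(n^\delta)$ with $\delta<\delta_p$.
\item $X$ is as in (II) and $v_l\asymp l^\theta$. Further, $b_n=O(n^{\delta_p})$ if $p<\infty$, and $b_n=o(\sqrt n)$ if $p=\infty$.
\end{enumerate}
\end{Theorem}

For the two classical model families, the range is larger and finite variance is essentially enough.

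\begin{Theorem}\label{thm:lin}
Let $b_n=o(n)$, and let $X$ be of one of the following types.
\begin{enumerate}[label=(\alph*)]
\item $X(k)=\mu+\sum_{j\in\Z}a_j\varepsilon_{k-j}$, where $\sum a_j^2<\infty$ and the $\varepsilon_j$ are iid with mean $0$ and variance $1$. Condition (R) holds and $\gamma(k)=O(v_k)$. Either $a_j^2=O(v_{|j|}/|j|)$ as $|j|\to\infty$, or $\varepsilon_0\in\mathcal L^p$ for some $p>2$.
\item $X(k)=G(Y(k))$ has finite variance, $G$ has Hermite rank $q\ge1$, and $Y$ is a standardized stationary Gaussian series whose autocovariance is eventually positive and regularly varying with index $-\beta$, $0<q\beta<1$. Here (R) holds with $\theta=-q\beta$.
\end{enumerate}
Then $\max_{l\le b_n}|S_l^2/v_l-1|\toP0$. If $\theta>-1$, the variance plot is consistent up to $b_n$. If $\theta\le-1$, then \eqref{eq:unif} holds with the maximum restricted to $n_2\ge mn_1$, for any fixed $m>1$.
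\end{Theorem}

\begin{Remark}
\begin{enumerate}
\item Type (a) includes fractional Gaussian noise (fGN) with any Hurst index $H$. It also includes one-sided linear processes with $a_j=L(j)j^{d-1}$, $L$ slowly varying, $0<d<1/2$, and arbitrary iid finite-variance innovations.
\item The condition $b_n=o(n)$ cannot be relaxed, even for fGN. Write the sample as $n^H(B(k/n)-B((k-1)/n))$ with a fractional Brownian motion $B$. If $B(t)$ is replaced by $t^2$, then $S_l^2$ is proportional to $(n-l+1)^2-1$. The event $\sup_{t\in[0,1]}|B(t)-t^2|\le\eta^2$ has positive probability. On it, the slope over $[\eta n/2,\eta n]$ is $O(\eta)$ for large $n$, and so stays away from $\theta$ if $\eta$ is small.
\end{enumerate}
\end{Remark}

We turn to series that may have infinite variance. Let $X$ be stationary with continuous marginal distribution function $F$. Fix a probability measure $\nu$ on $(0,1)$ and put $\psi(x)=\nu((0,x))$. The excursion transform of \cite{ORS} at the quantiles of $F$ is
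\[
X_\nu(k)=\psi\big(F(X(k))\big)=\int\one\{X(k)>F^{-1}(u)\}\,\nu(\mathrm du)\quad\text{a.s.}
\]
As $F$ is unknown, the simulations in \cite{ORS} use empirical quantiles, whereas the theory there treats fixed levels. Using empirical quantiles amounts to replacing $X_\nu(k)$ by
\[
\tilde X_\nu(k)=\psi(R_k/n),\qquad k=1,\dots,n,
\]
where $R_k$ is the rank of $X(k)$ in the sample. Ties may be broken arbitrarily. This replacement does not reduce the range of windows.

\begin{Theorem}\label{thm:rank}
Suppose that $X_\nu$ satisfies (R) with index $\theta$, and that \eqref{eq:Delta} holds for $X_\nu$. Then the variance plot computed from $\tilde X_\nu$ is consistent for $\theta$ up to $b_n$. In particular, if $X$ is associated and $X_\nu$ satisfies (R), this holds for $b_n=O(n^\delta)$ with any $\delta<1/2$.
\end{Theorem}

\begin{Remark}
\begin{enumerate}
\item Let $X$ be associated and not IE-LRD. Then $X_\nu$ has a non-negative summable autocovariance, so (R) holds automatically with $\theta=-1$. For fixed $\epsilon>0$ and windows as above, the rule ``declare IE-LRD if $\hat\theta_n>-1+\epsilon$'' thus has asymptotic level zero at every such $X$. It detects every associated series for which $X_\nu$ satisfies (R) with $\theta>-1+\epsilon$.
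\item For a max-stable series with extremal coefficients $\vartheta_k$ and $\nu$ the point mass at $u$, the autocovariance of $X_\nu$ is $u^{\vartheta_k}-u^2$. If $2-\vartheta_k$ is regularly varying with index $\theta\in(-1,0)$, the estimator recovers $\theta$.
\item The infinite-variance model of \cite{ORS} is $X(k)=\exp(Y(k)^2/(2\alpha))$ with $Y$ an fGN. Then $X_\nu$ is a bounded even function of $Y$ with Hermite rank two, and (R) holds with $\theta=\max\{4H-4,-1\}$. By Lemma \ref{lem:D}, all $\delta<1/2$ are admissible for every $H$, also with empirical quantiles. With fixed levels and $H>3/4$, Theorem \ref{thm:lin} allows all $b_n=o(n)$.
\end{enumerate}
\end{Remark}

\section{Optimality}\label{sec:opt}

\subsection{Observation Windows}

Under LRD, the range in Theorem \ref{thm:main}(III) is exact, including its endpoint.

\begin{Theorem}\label{thm:sharp}
Let $\theta\in(-1,0)$ and $2\le p\le\infty$. Let $1\le n_1<n_2$ be deterministic sequences with $n_2\to\infty$ and $n_2=o(n)$. The following are equivalent.
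\begin{enumerate}[label=(\roman*)]
\item $\hat\theta_n(n_1,n_2)\toP\theta$ for every stationary associated series with $X(0)\in\mathcal L^p$ and $\gamma(k)\sim c_\gamma k^\theta$, $c_\gamma>0$.
\item $n_2=O(n^{\delta_p})$ if $p<\infty$, and $n_2=o(\sqrt n)$ if $p=\infty$.
\end{enumerate}
If (ii) fails, the class in (i) contains an ergodic, non-deterministic series with a spectral density for which $\limsup_n\Pb(\hat\theta_n\le\theta-\epsilon_0)\ge0.3$ with some $\epsilon_0>0$.
\end{Theorem}

\begin{Remark}
\begin{enumerate}
\item For $p=2$, condition (ii) always fails. So each window \eqref{eq:ors} is inconsistent for some series that meets all hypotheses of \cite[Theorem 3]{ORS}. The proof in \cite{ORS} applies a variance bound from \cite{KN} for averages of squared block means to Wold innovations. That bound involves fourth-order moments and does not follow from uncorrelatedness.
\item There is a simpler counterexample if ergodicity is not required. Toss a fair coin once, and let $X$ be either fGN with $H>1/2$ or Gaussian white noise. The hypotheses of \cite{ORS} hold with $\theta=2H-2$. By Theorem \ref{thm:lin}, the estimator tends to $-1$ on the second event.
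\end{enumerate}
\end{Remark}

\subsection{Rate of Convergence}

The exponent $\delta_p$ limits all estimators, not only the variance plot. Fix $2<p<\infty$, $0<\beta_0<\beta_1<1$ and $0<\rho<1-\beta_1$. Let $\mathcal A_M$ be the class of stationary associated series with $\|X(0)-\E X(0)\|_p\le M$ and
\[
|\gamma(k)-c_\gamma k^\theta|\le Mk^{\theta-\rho},\qquad k\ge1,
\]
for some $c_\gamma\ge1/M$ and $\theta\in[-\beta_1,-\beta_0]$.

\begin{Theorem}\label{thm:minimax}
Let $b_n=\lceil n^{\delta_p\beta_0/(\beta_0+\rho)}\rceil$. Then, uniformly over $\mathcal A_M$,
\[
\max_{n_1<b_n}|\hat\theta_n(n_1,b_n)-\theta|=O_{\mathrm P}(b_n^{-\rho}).
\]
If $M$ is large enough, there is $c>0$ such that every sequence of estimators $\tilde\theta_n$ based on $X(1),\dots,X(n)$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\mathcal A_M}\ \Pb\big(|\tilde\theta_n-\theta|\ge cb_n^{-\rho}\big)\ge1/12 .
\]
\end{Theorem}

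\section{Discussion}\label{sec:disc}

Consistency of block variance estimators at a single deterministic block length is known for linear processes \cite{KN} and for subordinated Gaussian series \cite{HJL,ZLN}. Zhang, Ho, Wendler and Wu \cite[Corollary 1]{ZHWW} estimate the memory from two block lengths $l$ and $2l$ with $l\asymp n^\delta$, $0<\delta<1$. They treat functionals of linear processes under a smoothness condition and eight innovation moments. So large block lengths in these models are not new. Theorem \ref{thm:lin} adds uniformity over all block lengths and, under LRD, over all windows down to $n_2=n_1+1$, with weak moment assumptions. Unlike \cite{ZHWW}, it does not treat nonlinear functionals of non-Gaussian linear processes.

Among recent papers, Seo, Xu and Shang \cite{SXS} prove consistency of a Bartlett-type slope estimator for object-valued series, on one deterministic window with a fixed ratio of endpoints. Ben Hariz \cite{BH} considers the series of Theorem \ref{thm:lin}(b). He proves stochastic boundedness of the normalized Bartlett estimator and takes its consistency as a hypothesis. A particular data-driven choice of wavelet scales for Gaussian series is analyzed in \cite{BBJ}.

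For associated series with summable covariances, block estimators were studied in \cite{PS}. Fa\"y, Roueff and Soulier \cite{FRS} estimate the memory of the infinite-source Poisson process, and our lower bound uses a randomly modulated version of that process. We know of no earlier result that determines the admissible windows or the minimax rate for associated LRD series as a class. The rate in Theorem \ref{thm:minimax} is slower than the Gaussian rate $n^{-\rho/(1+2\rho)}$, obtained in \cite{GRSa} under a spectral second-order condition.

We leave open the minimax rate for bounded series. We also do not know whether a data-driven window attains the rate of Theorem \ref{thm:minimax} when $\beta_0$ and $\rho$ are unknown.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The estimator is invariant under shifts of the data, so we assume $\E X(0)=0$. The lemmas of Appendices \ref{app:main} and \ref{app:lin} assume \eqref{eq:P} rather than (R). Their constants depend only on the constants in \eqref{eq:P} and in their hypotheses. This will allow us to apply them to series that change with $n$. We use repeatedly that $V_h\le CV_l$ and $v_l\le Cv_h$ for $h\le l$.

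Put $T_{t,l}=\sum_{s=1}^lX(t+s)$, $P_j=T_{0,j}$ and $P'_j=T_{n-j,j}$. Define
\[
\hat\gamma(k)=\frac1n\sum_{t=1}^{n-|k|}X(t)X(t+|k|),\quad
\hat\Gamma_l=\sum_{|k|<l}\hat\gamma(k),\quad
\hat V_l=\sum_{j=1}^l\hat\Gamma_j,\quad
W_l=\frac{n-l+1}n\,l^2S_l^2 .
\]
Then $n\hat V_l$ is the sum of all squared block sums of length $l$ of the sample extended by zeros. Hence, for $l\le n$,
\begin{align}
\hat V_l&=\frac1n\sum_{t=0}^{n-l}T_{t,l}^2+\frac1n\sum_{j<l}(P_j^2+P_j'^2),\label{eq:Vhat}\\
\hat V_l-W_l&=\frac1n\sum_{j<l}(P_j^2+P_j'^2)+\frac{M_l^2}{n(n-l+1)},\qquad
M_l=lP_n-\sum_{j<l}(P_j+P'_j).\label{eq:edge}
\end{align}
Set $\hat V_0=W_0=0$. For a sequence $F$ with $F_0=0$, let
\[
\|F\|_b=\max_{1\le l\le b}\frac{|F_l|}{V_l},\qquad
\|F\|'_b=\max_{1\le l\le b}\frac{|F_l-F_{l-1}|}{lv_l}.
\]
Since $\sum_{j\le l}jv_j\le CV_l$, we have $\|F\|_b\le C\|F\|'_b$. The \emph{local slopes} of a sequence $y$ are the numbers $(y_{l+1}-y_l)/\log(1+1/l)$. By \eqref{eq:P}, the local slopes $s_l$ of $\log v_l$ are bounded, and
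\begin{equation}\label{eq:sl}
s_l=l\Gamma_{l+1}/V_l-2+O(1/l).
\end{equation}

\begin{Lemma}\label{lem:reg}
\begin{enumerate}
\item The least squares slope of $y_l$ on $\log l$ over $[n_1,n_2]$ is a convex combination of the local slopes at $n_1\le l<n_2$. The weights $w_l$ do not depend on $y$, and $w_l\le Cn_2^{-1}\log(en_2/l)$ for $l\le n_2/2$. In particular, $\sum_{l\le\eta n_2}w_l\le C\sqrt\eta$ for $\eta\le1/2$.
\item Let $n_2\le b\le n/2$ and $\|W-V\|_b\le1/2$. Then
\[
|\hat\theta_n(n_1,n_2)-\theta(n_1,n_2)|\le C(\|W-V\|'_b+b/n).
\]
If $n_2\ge mn_1$ with $m>1$, the left side is also at most $C_m(\|W-V\|_b+b/n)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $x_l=\log l$, let $\bar x$ be its mean over the window, and put $N=n_2-n_1+1$ and $\Sigma=\sum(x_l-\bar x)^2$. If $n_2\ge mn_1$, then
\begin{equation}\label{eq:SS}
\Sigma=\frac1{2N}\sum_{k,l}(x_k-x_l)^2\ge\frac{N(N^2-1)}{12n_2^2}\ge c_mn_2 .
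\end{equation}

(I) Summation by parts gives the weights $w_l=\Sigma^{-1}(x_{l+1}-x_l)\sum_{k=n_1}^l(\bar x-x_k)\ge0$. Taking $y=x$ shows that they sum to one. If $n_1\le l\le n_2/2$, then \eqref{eq:SS} holds with $m=2$. Moreover, $x_{l+1}-x_l\le1/l$ and $\sum_{k\le l}\log(n_2/k)\le l\log(en_2/l)$.

(II) The difference is the slope of $y_l=\log(W_l/V_l)-\log((n-l+1)/n)$. With $F=W-V$ and $l<b$,
\[
\Big|\frac{F_{l+1}}{V_{l+1}}-\frac{F_l}{V_l}\Big|
\le\frac{|F_{l+1}-F_l|}{V_{l+1}}+\frac{|F_l|\,|\Gamma_{l+1}|}{V_lV_{l+1}}\le\frac{C\|F\|'_b}l .
\]
So the local slopes of $y$ are bounded by $C(\|F\|'_b+b/n)$, and (I) applies. For the last claim, the Cauchy--Schwarz inequality bounds the slope by $(N/\Sigma)^{1/2}\max|y_l|$. Now use \eqref{eq:SS}.
\end{proof}

\begin{Lemma}\label{lem:edge}
Let $b\le n/2$.
\begin{enumerate}
\item For arbitrary real data $X(1),\dots,X(n)$,
\[
\|\hat V-W\|'_b\le\frac C{v_b}\Big(\bar X_n^2+\frac1n\sum_{t=1}^b\big(X(t)^2+X(n+1-t)^2\big)\Big).
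\]
\item $\E\|\hat V-W\|_b\le C(b/n+v_n/v_b)$. If $\kappa>1$, the same bound holds for $\E\|\hat V-W\|'_b$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $F=\hat V-W$ and $\Pi_l=\max_{0\le j<l}(P_j^2+P_j'^2)$. Both $|M_l|/l$ and $|M_l-M_{l-1}|$ are at most $|P_n|+\sqrt{2\Pi_l}$. So \eqref{eq:edge} gives
\begin{equation}\label{eq:inc}
|F_l-F_{l-1}|\le C(\Pi_l/n+l\bar X_n^2).
\end{equation}
Part (I) follows by applying the Cauchy--Schwarz inequality to $P_j$ and $P_j'$.

Applying the same inequality to $M_l$ gives
\[
\|F\|_b\le\frac Cn\sum_{1\le j<b}\frac{P_j^2+P_j'^2}{V_j}+\frac{C\bar X_n^2}{v_b},
\]
which proves the first claim of (II). Now let $\kappa>1$. By binary expansion,
\[
\max_{j<2^J}|P_j|\le\sum_{i<J}\ \max_{0\le u<2^{J-i}}|T_{u2^i,2^i}| .
\]
The $\mathcal L^2$-norm of the right side is at most $\sum_{i<J}(2^{J-i}V_{2^i})^{1/2}\le CV_{2^J}^{1/2}$. The same holds for $P'_j$, so $\E\Pi_{2^J}\le CV_{2^J}$. Hence $\E\max_{l\le b}\Pi_l/(nlv_l)\le C\sum_{2^J<2b}2^J/n\le Cb/n$. Insert this in \eqref{eq:inc}.
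\end{proof}

\begin{Lemma}\label{lem:cov}
For $0\le k<n$ we have $\E|\hat\gamma(k)-\gamma(k)|\le4\omega(\tau_{n,k})+\gamma(0)k/n$.
\end{Lemma}

\begin{proof}
Extending the sum in $\hat\gamma(k)$ to $t\le n$ changes it by at most $\gamma(0)k/n$ in $\mathcal L^1$. Let $\phi_K(x)=\max\{-K,\min\{x,K\}\}$. The function $\phi_K(x)\phi_K(y)/K$ is admissible in the definition of $\tau_{n,k}$, and
\[
|xy-\phi_K(x)\phi_K(y)|\le x^2\one\{|x|>K\}+y^2\one\{|y|>K\}.
\]
So the extended average differs from its mean $\gamma(k)$ by at most $K\tau_{n,k}+4\E[X(0)^2\one\{|X(0)|>K\}]$ in $\mathcal L^1$. Take the infimum over $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $b=b_n$ and $\tau=\tau_{n,b}$. Since $v_b\le\gamma(0)$, condition \eqref{eq:Delta} forces $b=o(n)$. For $2^{J-1}<l\le\min\{2^J,b\}$,
\[
\frac{|\hat\Gamma_l-\Gamma_l|}{lv_l}\le\frac C{2^Jv_{2^J}}\sum_{0\le k<\min\{2^J,b\}}|\hat\gamma(k)-\gamma(k)| .
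\]
As $\kappa'<2$, we have $\sum_{2^J<2b}1/v_{2^J}\le C/v_b$. Lemma \ref{lem:cov} therefore gives the first of the bounds
\begin{equation}\label{eq:key}
\E\|\hat V-V\|'_b\le C\Delta_n,\qquad \E\|W-V\|'_b\le C\Delta_n .
\end{equation}
The second follows from Lemma \ref{lem:edge}(I), because $v_n\le\tau^2\le2\gamma(0)^{1/2}\omega(\tau)$. Here $C$ depends only on \eqref{eq:P} and on an upper bound for $\gamma(0)$. Lemma \ref{lem:reg}(II) now yields \eqref{eq:rate}.

By (R) and \eqref{eq:sl}, $s_l\to\theta$. By Lemma \ref{lem:reg}(I), for all $\eta\le1/2$,
\[
|\theta(n_1,n_2)-\theta|\le C\sqrt\eta+\sup_{l>\eta n_2}|s_l-\theta| .
\]
Thus
\begin{equation}\label{eq:bias}
\max_{n_1<n_2}|\theta(n_1,n_2)-\theta|\to0\qquad(n_2\to\infty),
\end{equation}
and \eqref{eq:unif} follows. It remains to verify \eqref{eq:Delta} in the three cases.

(I) Fix $l$. In the definition of $\tau_{n,l}$ we may assume $g(0,0)=0$. Replacing $X$ by $\phi_K(X)$ changes each standard deviation by at most $2\|X(0)-\phi_K(X(0))\|_2$. The admissible functions form a totally bounded subset of $C([-K,K]^2)$. So the mean ergodic theorem gives $\tau_{n,l}\to0$. Since $\omega(0+)=0$, condition \eqref{eq:Delta} holds for every constant sequence $b_n$, and hence for all sequences that grow slowly enough.

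(II) and (III) If $p=\infty$, then $\omega(\tau)=O(\tau)$. If $p<\infty$, the expectation in the definition of $\omega$ is $o(K^{2-p})$. Taking $K=\eta\tau^{-1/(p-1)}$ with $\eta$ arbitrarily small gives $\omega(\tau)=o(\tau^{2\delta_p})$ as $\tau\to0$. By (D), $\omega(\tau_{n,b})$ is therefore $O(v_n^{1/2})$ or $o(v_n^{\delta_p})$, respectively. In case (II), $\Delta_n\le n^{|\theta|(\delta-\delta_p)+o(1)}+n^{2\delta-1+o(1)}$. In case (III), $\Delta_n\le C(b/n^{\delta_p})^{|\theta|}+Cb^2/n$, and the first term carries an extra factor $o(1)$ if $p<\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}

We first pass from one block length to all block lengths, and then from $\hat V_l$ to its increments. The second step is the classical Marchaud argument, which bounds first differences by second differences. Both steps use the inequalities
\begin{equation}\label{eq:hilbert}
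|\hat V_{u+h}^{1/2}-\hat V_u^{1/2}|\le\hat V_h^{1/2},\qquad
|\hat V_{u+2h}-2\hat V_{u+h}+\hat V_u|\le2\hat V_h,\qquad u\ge0,\ h\ge1.
\end{equation}
To see them, view the block sums of the zero-extended sample as vectors in $\ell^2(\Z)$. The first is the triangle inequality. The second follows from
\[
|x+y+z|^2-|x+y|^2-|y+z|^2+|y|^2=2\langle x,z\rangle
\]
for adjacent blocks of lengths $h,u,h$. The same argument in $\mathcal L^2$ gives \eqref{eq:hilbert} for $V$.

\begin{Lemma}\label{lem:chain}
\begin{enumerate}
\item Let $\Lambda\ge0$ be a random variable with mean one, and let $L\le n/2$ be a positive integer. If $\E|\hat V_l/V_l-\Lambda|\le\zeta$ for $L\le l<2L$, where $0<\zeta\le1$, then
\[
\E\max_{L\le l<2L}\big|(\hat V_l/V_l)^{1/2}-\Lambda^{1/2}\big|\le C\zeta^{\kappa/8}.
\]
\item Let $b=o(n)$ and $\|\hat V-V\|_{2b}\toP0$. Then $\|W-V\|_b\toP0$. If $\kappa>1$, also $\|W-V\|'_b\toP0$.
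\end{enumerate}
\end{Lemma}

\begin{proof}
(I) Let $\eta=\zeta^{1/2}$, and take the grid in $[L,2L)$ that starts at $L$ and has spacing $\lceil\eta L\rceil$. It has at most $2/\eta$ points. Since $|\sqrt x-\sqrt y|^2\le|x-y|$, the maximum of $|\hat V_u^{1/2}-(\Lambda V_u)^{1/2}|$ over the grid has mean at most $C(V_L\zeta/\eta)^{1/2}$.

Every $l\in[L,2L)$ exceeds a grid point $u$ by at most $\eta L$. By \eqref{eq:hilbert} and binary expansion of $l-u$, passing from $u$ to $l$ changes the quantity by at most
\[
\sum_{2^i\le\eta L}\big(\hat V_{2^i}^{1/2}+(\Lambda V_{2^i})^{1/2}\big).
\]
By \eqref{eq:Vhat}, $\E\hat V_h\le CV_h$. So this sum has mean at most $C\eta^{\kappa/2}V_L^{1/2}$. Finally, divide by $V_l^{1/2}\ge cV_L^{1/2}$.

(II) Since $v_n/v_b\to0$, Lemma \ref{lem:edge}(II) gives the first claim and reduces the second to $\|F\|'_b\toP0$ for $F=\hat V-V$. Assume $\|F\|_{2b}\le1$, fix $l\le b$, and put $m_h=(F_{l-1+h}-F_{l-1})/h$. By \eqref{eq:hilbert},
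\[
|m_{2h}-m_h|\le(\hat V_h+V_h)/h\le3V_h/h,\qquad h\le b .
\]
Let $0<\eta\le1/2$, and let $J\ge0$ be minimal with $2^J\ge\eta l$. Then $2^J\le l$, and
\[
|F_l-F_{l-1}|=|m_1|\le|m_{2^J}|+3\sum_{2^i<\eta l}2^{-i}V_{2^i}
\le Clv_l\big(\|F\|_{2b}/\eta+\eta^{\kappa-1}\big).
\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

The next lemma combines the reduction principle of \cite{Taq} with the diagram formula for Hermite polynomials $H_q$ \cite[Chapter 4]{PT}.

\begin{Lemma}\label{lem:herm}
Let $X=aH_q(Y)+R$, where $(Y,R)$ is jointly stationary, $R$ is centered, and $Y$ is standardized Gaussian with autocovariance $r$. Suppose that $|r(k)|\le\varrho(|k|)$ and $a^2\varrho(l)^q\le Cv_l$ for a fixed positive regularly varying sequence $\varrho$ of index $-\beta$, $0<q\beta<1$. Then
\[
\E|\hat V_l/V_l-1|\le C\big((l/n)^{\beta/2}+(\Var(\bar R_l)/v_l)^{1/2}\big),\qquad l\le n/2 .
\]
\end{Lemma}

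\begin{proof}
Let $T'_t=a\sum_{s=1}^lH_q(Y(t+s))$. Karamata's theorem gives $\sum_{s,s'=1}^l|r(s-s')|^i\le Cl^2\varrho(l)^i$ for $0\le i\le q$. Hence $\E T_t'^2\le CV_l$, and
\[
\E|T_{t,l}^2-T_t'^2|\le CV_l(\Var(\bar R_l)/v_l)^{1/2}.
\]
Moments in a fixed Wiener chaos are equivalent, so $\E T_t'^4\le CV_l^2$.

For $k\ge2l$, expand $\Cov(T_0'^2,T_k'^2)$ by the diagram formula. Each diagram has four vertices of degree $q$, two in each block. If $i$ edges join the vertices of the first block, then $i$ edges join those of the second, and $2(q-i)$ edges run between the blocks. The diagrams with $i=q$ cancel against the product of the means. Thus, by Potter's bounds,
\[
|\Cov(T_0'^2,T_k'^2)|\le Ca^4l^4\sum_{i<q}\varrho(l)^{2i}\varrho(k)^{2(q-i)}\le CV_l^2(l/k)^\beta .
\]
It follows that $\Var(n^{-1}\sum_{t=0}^{n-l}T_t'^2)\le CV_l^2(l/n)^\beta$. The last term in \eqref{eq:Vhat} has mean at most $CV_ll/n$, and the first has mean $V_l(n-l+1)/n$. The claim follows.
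\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
We show below that there are $\alpha>0$ and random variables $\Lambda_n\ge0$ with mean one such that $\Lambda_n\toP1$ and
\begin{equation}\label{eq:poly}
\E|\hat V_l/V_l-\Lambda_n|\le C\big(l^{-\alpha}+(l/n)^\alpha\big),\qquad l\le n/2 .
\end{equation}
Given this, let $L_0$ be a large power of two. Sum Lemma \ref{lem:chain}(I) over the powers of two $L\in[L_0,2b_n]$. The total is at most $C(L_0^{-\alpha\kappa/8}+(b_n/n)^{\alpha\kappa/8})$. For $l<L_0$, the ergodic theorem gives $\hat V_l\to V_l$. Hence $\|\hat V-V\|_{2b_n}\toP0$. Lemma \ref{lem:chain}(II), Lemma \ref{lem:reg}(II) and \eqref{eq:bias} then give all assertions.

For type (b), apply Lemma \ref{lem:herm} with $R$ the sum of the Hermite terms of order above $q$. Its autocovariance is $O(|r(k)|^{q+1})$, and $\min\{(q+1)\beta,1\}>q\beta$. So $\Var(\bar R_l)/v_l\le Cl^{-2\alpha}$ for some $\alpha>0$, and \eqref{eq:poly} holds with $\Lambda_n=1$.

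For type (a), write $T_{t,l}=\sum_uc_u\varepsilon_{t-u}$ with $c_u=a_{u+1}+\dots+a_{u+l}$, so that $\sum c_u^2=V_l$. Then
\[
\frac1n\sum_{t=0}^{n-l}T_{t,l}^2=\sum_uc_u^2\Lambda_{n,u}+\sum_{i\ne i'}m_{ii'}\varepsilon_i\varepsilon_{i'},
\]
where $\Lambda_{n,u}=n^{-1}\sum_{t=0}^{n-l}\varepsilon_{t-u}^2$ and $m_{ii'}=n^{-1}\sum_{t=0}^{n-l}c_{t-i}c_{t-i'}$. By independence, the second moment of the last sum is at most
\[
2\sum_{i,i'}m_{ii'}^2=\frac2{n^2}\sum_{s,t=0}^{n-l}\Cov(T_{s,l},T_{t,l})^2\le CV_l^2(l/n)^{2\alpha}
\]
for small $\alpha$. Here we used $|\Cov(T_{0,l},T_{k,l})|\le Cl^2v_k\le CV_l(l/k)^{2-\kappa'}$ for $k\ge2l$.

If $\varepsilon_0\in\mathcal L^p$, we may assume $2<p\le4$. The von Bahr--Esseen inequality gives $\E|\Lambda_{n,u}-1|\le Cn^{2/p-1}+l/n$, and we take $\Lambda_n=1$.

If instead $a_j^2=O(v_{|j|}/|j|)$, take $\Lambda_n=n^{-1}\sum_{t=1}^n\varepsilon_t^2$. Then $\E|\Lambda_{n,u}-\Lambda_n|\le2\min\{1,(|u|+l)/n\}$. With $U=\lceil2\sqrt{ln}\rceil$, we have $\sum_{|u|>U}c_u^2\le Cl^2v_U\le CV_l(l/n)^{1-\kappa'/2}$.

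In both cases $\sum_uc_u^2\,\E|\Lambda_{n,u}-\Lambda_n|\le CV_l(l/n)^\alpha$. Together with \eqref{eq:Vhat}, this proves \eqref{eq:poly}.
\end{proof}

\section{Proof of Theorem \ref{thm:rank}}\label{app:rank}

Write $Z=X_\nu$ and $\tilde Z=\tilde X_\nu$. The quantities $v_l$, $\tau_{n,l}$ and $\Delta_n$ refer to $Z$. The following lemma uses a case of Rio's comparison of Wasserstein and Zolotarev distances \cite{Rio}, for which we include a direct proof.

\begin{Lemma}\label{lem:rank}
Let $d_n^2=n^{-1}\sum_{k=1}^n(\tilde Z(k)-Z(k))^2$. Then $\E d_n^2\le16\tau_{n,0}+2/n$.
\end{Lemma}

\begin{proof}
Let $Q(u)$ be the $\lceil nu\rceil$-th smallest of $Z(1),\dots,Z(n)$. Since $Z(k)$ is a non-decreasing function of $X(k)$,
\[
d_n^2=\int_0^1\big(\psi(\lceil nu\rceil/n)-Q(u)\big)^2\dd u\le\frac2n+2\int_0^1(Q-\psi)^2\dd u .
\]
Let $O_+$ be the union of the open intervals $(\psi(u),Q(u))$ over all $u$ with $\psi(u)<Q(u)$. Let $O_-$ be the union of the intervals $(Q(u),\psi(u))$ over all $u$ with $Q(u)<\psi(u)$. These subsets of $(0,1)$ are disjoint. Indeed, $\psi(u)<x<Q(u)$ and $Q(u')<x<\psi(u')$ would imply both $u<u'$ and $u'<u$.

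Put $h(x)=\dist(x,\R\setminus O_+)-\dist(x,\R\setminus O_-)$. Then $h(0)=0$, $|h'|\le2$ almost everywhere, and
\[
\tfrac14(Q(u)-\psi(u))^2\le\int_{\psi(u)}^{Q(u)}h(x)\dd x=\int_0^1h'(x)\big((Q(u)-x)_+-(\psi(u)-x)_+\big)\dd x .
\]
Integrate over $u$ and recall that $F(X(0))$ is uniform. This gives
\[
\int_0^1(Q-\psi)^2\dd u\le8\int_0^1\Big|\frac1n\sum_{k=1}^n(Z(k)-x)_+-\E(Z(0)-x)_+\Big|\dd x .
\]
The right side has mean at most $8\tau_{n,0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Write $b=b_n$. Since $\tau_{n,0}\le\omega(\tau_{n,b})$, Lemma \ref{lem:rank} gives $d_n^2/v_b=O_{\mathrm P}(\Delta_n)$. Subtract $\E Z(0)$ from both series, and mark the statistics computed from $\tilde Z$ by a tilde. Expanding the quadratic form $\hat\Gamma_l=n^{-1}\sum_{|s-t|<l}Z(s)Z(t)$ and applying the Cauchy--Schwarz inequality, we get
\[
|\tilde\Gamma_l-\hat\Gamma_l|\le2d_n\hat V_{2l-1}^{1/2}+2ld_n^2 .
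\]
By \eqref{eq:key} and \eqref{eq:hilbert}, with probability tending to one, $\hat V_{2l-1}\le CV_l$ for all $l\le b$. Hence $\|\tilde V-\hat V\|'_b=O_{\mathrm P}(\Delta_n^{1/2})$.

The centered values of $\tilde Z$ lie in $[-1,1]$, and their mean differs from $\bar Z_n$ by at most $d_n$. So Lemma \ref{lem:edge}(I) gives $\|\tilde V-\tilde W\|'_b=O_{\mathrm P}(\Delta_n)$. With \eqref{eq:key} we obtain $\|\tilde W-V\|'_b\toP0$. Lemma \ref{lem:reg}(II) and \eqref{eq:bias} now give \eqref{eq:unif}. If $X$ is associated, then $Z$ is bounded and associated, and Theorem \ref{thm:main}(II) applies with $p=\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

For $q\in(0,1)$ and $s>0$, let $\mathrm{MC}(q,s)$ be the stationary Markov chain on $\{0,1\}$ that keeps its value with probability $e^{-1/s}$ and otherwise draws a new Bernoulli($q$) value. Its autocovariance is $q(1-q)e^{-|k|/s}$, and it is mixing. It is associated, because it can be generated by non-decreasing functions of independent uniform variables. Since $(1+e^{-1/s})/2\ge e^{-1/(2s)}$,
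\begin{equation}\label{eq:off}
\Pb\big(\mathrm{MC}(\tfrac12,s)\text{ vanishes at $m$ given consecutive times}\big)\ge\tfrac12e^{-m/(2s)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Theorem \ref{thm:main}(III) shows that (ii) implies (i); for $p=2$ this implication is void. Suppose that (ii) fails, and put $\beta=-\theta$. There is an infinite set of sample sizes along which $n_2/n^{\delta_p}\to\infty$ if $p<\infty$, or $n_2\ge c\sqrt n$ if $p=\infty$. We construct a series in which a fixed share of the covariance at lags of order $n_2$ comes from a component that is often switched off during the whole sample.

\emph{Step 1: the hidden components.} We choose $N_1<N_2<\dots$ recursively from this set. Put
\[
L_j=\frac{2n_2(N_j)}\beta,\qquad
K_j=\begin{cases}\max\{1,(N_j/L_j^2)^{\beta/2}\},&p<\infty,\\1,&p=\infty,\end{cases}
\qquad q_j=L_j^{-\beta}K_j^{-2}.
\]
In both cases $K_j^2q_j^2\le CN_j^{-\beta}$. For $p<\infty$,
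\[
K_j^pq_j\le L_j^{-\beta}+(N_j^{\delta_p}/L_j)^{\beta(p-1)},
\]
which tends to zero as $N_j\to\infty$. Let $Z_j=K_j\xi_jI_j$, where the chains $\xi_j\sim\mathrm{MC}(q_j,L_j)$ and $I_j\sim\mathrm{MC}(1/2,N_j)$ are all independent. Put $Z=\sum_jZ_j$ if $p<\infty$, and $Z=\max_jZ_j$ if $p=\infty$. Define $Z_{<j}$ in the same way from $Z_1,\dots,Z_{j-1}$, with $Z_{<1}=0$. The autocovariance of $Z_j$ is
\begin{equation}\label{eq:gj}
\gamma_j(k)=\tfrac14L_j^{-\beta}(1-q_j)e^{-|k|/L_j}(1+e^{-|k|/N_j})+\tfrac14K_j^2q_j^2e^{-|k|/N_j}.
\end{equation}
We take each $N_j$ so large that
\[
\max\{2,N_{j-1}^{2/\beta}\}\le L_j\le N_j,\qquad
\sum_{i<j}\Big(K_i+\sum_k\gamma_i(k)\Big)\le\log N_j,
\]
with $N_0=1$, and such that $K_j^pq_j\le2^{-jp}$ if $p<\infty$. Then $Z(0)\in\mathcal L^p$.

If $p<\infty$, then $\gamma_Z=\sum_j\gamma_j$. If $p=\infty$, then with $m_j=1-q_j/2$,
\begin{equation}\label{eq:prod}
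\gamma_Z(k)=\prod_j(m_j^2+\gamma_j(k))-\prod_jm_j^2\le\sum_j\gamma_j(k).
\end{equation}
The same formulas hold for $Z_{<j}$. The sequences $L_j$ and $N_j$ at least double at each step, so
\[
0\le\gamma_Z(k)\le\sum_j\gamma_j(k)\le C\sum_j\big(L_j^{-\beta}e^{-|k|/L_j}+N_j^{-\beta}e^{-|k|/N_j}\big)\le C(1+|k|)^{-\beta}.
\]
In both cases $\gamma_Z$ is a combination of sequences $z^{|k|}$, $0<z<1$, with non-negative summable coefficients. So $Z$ has a spectral density $f_Z$. For $0<|\lambda|\le\pi$ we have $|1-ze^{i\lambda}|\ge|\lambda|/\pi$. Summing the geometric series from $m=\lceil1/|\lambda|\rceil$ onwards gives
\[
2\pi f_Z(\lambda)\le\sum_{|k|<m}\gamma_Z(k)+2\pi\gamma_Z(m)/|\lambda|\le C|\lambda|^{\beta-1}.
\]

\emph{Step 2: the series.} Let $r_0$ and $f_0$ be the autocovariance and spectral density of fGN with $H=1-\beta/2$. Then $r_0>0$, $r_0(k)\sim ck^{-\beta}$ and $f_0(\lambda)\ge c|\lambda|^{\beta-1}$ \cite[Section 2.8]{PT}. For small $\epsilon>0$, the sequence $r=r_0-\epsilon\gamma_Z$ satisfies $r\ge r_0/2$ and has a spectral density at least $f_0/2$. Let $Y$ be centered Gaussian with autocovariance $r$, independent of the chains. With $c_0=2/(\pi r(0))$, define
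\[
X=\sign Y+\sqrt{c_0\epsilon}\,Z .
\]
The autocovariance of $\sign Y$ is $\frac2\pi\arcsin(r(k)/r(0))=c_0r(k)+O(k^{-3\beta})$. Hence
\[
\gamma_X(k)=c_0r_0(k)+O(k^{-3\beta})\sim c_\gamma k^{-\beta}.
\]
The series $X$ lies in $\mathcal L^p$ and is associated. It is a factor of an independent product of mixing series, so it is ergodic. The power series of $\arcsin$ has non-negative summable coefficients, so $X$ has a spectral density at least $c_0f_0/2$. This density is bounded away from zero, and so $X$ is non-deterministic.

Let $X_j=\sign Y+\sqrt{c_0\epsilon}\,Z_{<j}$. By \eqref{eq:off} and $\sum_{i>j}q_i\le2N_j^{-2}$,
\begin{equation}\label{eq:agree}
\Pb\big(X(k)=X_j(k),\ k=1,\dots,N_j\big)\ge\tfrac12e^{-1/2}-2/N_j .
\end{equation}
From now on $n=N_j$, and all statistics and variances refer to the centered version of $X_j$. Its autocovariance $\gamma^{(j)}(k)$ is of exact order $(1+|k|)^{-\beta}$, uniformly in $j$. So \eqref{eq:P} holds uniformly with $\kappa=\kappa'=2-\beta>1$.

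\emph{Step 3: the empirical slope of $X_j$.} The series $X_j$ is associated and bounded by $C\log n$. For $l\le n^{1/4}$, Lemmas \ref{lem:D} and \ref{lem:cov} give
\[
\E|\hat V_l/V_l-1|\le Cl^\beta(n^{-\beta/2}\log n+l/n)\le Cn^{-\beta/4}\log n .
\]
For $l>n^{1/4}$, apply Lemma \ref{lem:herm} with the linear Hermite term of $\sign Y$ as leading term. The remainder satisfies
\[
\Var(\bar R_l)\le Cl^{-1}\Big(\sum_{k=1}^lk^{-3\beta}+\log n\Big),\qquad\log n\le4\log l .
\]
Both ranges together give $\E|\hat V_l/V_l-1|\le C(l/n)^\alpha$ for all $l\le n/2$ and some $\alpha>0$. Summing Lemma \ref{lem:chain}(I) over powers of two yields $\|\hat V-V\|_{2n_2}\toP0$. By Lemmas \ref{lem:chain}(II) and \ref{lem:reg}(II),
\begin{equation}\label{eq:track}
\hat\theta_n(n_1,n_2)-\theta(n_1,n_2)\toP0\qquad\text{for }X_j,\ j\to\infty .
\end{equation}

\emph{Step 4: the theoretical slope of $X_j$.} Fix $x>0$ and let $k=\lfloor xL_j\rfloor$. Since $L_j/N_j\to0$, equation \eqref{eq:gj} gives $L_j^\beta\gamma_j(k)\to e^{-x}/2$. Also $\gamma_i(k)\le L_i^{-\beta}e^{-k/N_i}$, so
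\[
\sum_{i\ne j}\gamma_i(k)\le Ce^{-k/\sqrt{L_j}}+2N_j^{-2}=o(L_j^{-\beta}).
\]
Now $\gamma^{(j)}=\gamma_X-c_0\epsilon(\gamma_Z-\gamma_{Z_{<j}})$. Using \eqref{eq:prod} and $\prod m_i^2>0$ if $p=\infty$, we find $c_1>0$ with
\[
L_j^\beta\gamma^{(j)}(\lfloor xL_j\rfloor)\to c_\gamma x^{-\beta}-c_1e^{-x}.
\]
The left side is at most $Cx^{-\beta}$. By dominated convergence, $L_j^{\beta-2}V_l-\Psi(l/L_j)$ and $L_j^{\beta-1}\Gamma_l-\Psi'(l/L_j)$ tend to zero uniformly in $l\le L_j$, where
\begin{gather*}
\Psi(x)=2\int_0^x(x-y)(c_\gamma y^{-\beta}-c_1e^{-y})\dd y=x^{2-\beta}\big(c_2-2c_1\chi(x)\big),\\
\chi(x)=x^\beta\int_0^1(1-y)e^{-xy}\dd y .
\end{gather*}
The lower bound on $\gamma^{(j)}$ shows that $\Psi>0$. By \eqref{eq:sl}, for each $\eta>0$ and uniformly in $\eta n_2\le l<n_2$,
\[
s_l=\theta-\varphi(l/L_j)+o(1),\qquad \varphi(x)=\frac{2c_1x\chi'(x)}{c_2-2c_1\chi(x)} .
\]
Here $l/L_j\le\beta/2$. Since $x\chi'(x)\ge(\beta-x)\chi(x)$, the function $\varphi$ is positive and continuous on $(0,\beta/2]$.

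By Lemma \ref{lem:reg}(I), there is $\eta_0>0$ such that the indices $l>\eta_0n_2$ carry weight at least $1/2$. Let $4\epsilon_0$ be the minimum of $\varphi$ on $[\eta_0\beta/2,\beta/2]$. The $s_l$ are uniformly bounded, so for every $\eta<\eta_0$,
\[
\limsup_{j\to\infty}\theta(n_1,n_2)\le\theta-2\epsilon_0+C\sqrt\eta .
\]
Let $\eta\to0$, and combine this with \eqref{eq:track} and \eqref{eq:agree}. For the series $X$ we obtain
\[
\liminf_{j\to\infty}\Pb(\hat\theta_{N_j}\le\theta-\epsilon_0)\ge\tfrac12e^{-1/2}>0.3 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\begin{proof}[Proof of the upper bound]
Write $b=b_n$ and $\beta=-\theta$. All bounds below are uniform over $\mathcal A_M$. We have $\gamma\ge0$, $\gamma(0)\le M^2$, $c_\gamma\le M^2+M$, and $\gamma(0)\ge\gamma(k)\ge k^{-\beta}/(2M)$ for all $k$ beyond a fixed $k_0$. So $\Gamma_l\asymp l^{1-\beta}$, and \eqref{eq:P} holds uniformly. Since $\rho<1-\beta_1$,
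\[
\Gamma_l=\frac{2c_\gamma l^{1-\beta}}{1-\beta}+O(l^{1-\beta-\rho}),\qquad
V_l=\frac{2c_\gamma l^{2-\beta}}{(1-\beta)(2-\beta)}+O(l^{2-\beta-\rho}).
\]
Thus $s_l=\theta+O(l^{-\rho})$ by \eqref{eq:sl}, and Lemma \ref{lem:reg}(I) gives $|\theta(n_1,b)-\theta|\le Cb^{-\rho}$.

By Lemma \ref{lem:D}, $\tau_{n,b}\le Cn^{-\beta/2}$. The choice $K=n^{\beta/(2p-2)}$ gives $\omega(\tau_{n,b})\le Cn^{-\beta\delta_p}$. For large $n$ we have $b\le n^{\delta_p}\le\sqrt n$, and therefore
\[
\Delta_n\le C(b/n^{\delta_p})^{\beta_0}+Cb^{1+\beta}/n\le Cb^{-\rho}.
\]
Now apply \eqref{eq:key} and Lemma \ref{lem:reg}(II).
\end{proof}

\begin{proof}[Proof of the lower bound]
We use the two-point method. For each large $n$, we couple two members of $\mathcal A_M$ so that their samples coincide with probability bounded away from zero.

\emph{Step 1: two autocovariances.} Let $\epsilon\in(0,1)$ be small, $\sigma=\epsilon b^{-\rho}$ and $\beta=\beta_0+\sigma$. Note that $n^\sigma\to1$ and $b^\sigma\to1$. Put
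\[
\gamma_0(k)=\int_0^1e^{-|k|x}x^{\beta-1}\dd x,\qquad
h(k)=\int_0^{1/b}e^{-|k|x}x^{\beta-1}\big((bx)^{-\sigma}-1\big)\dd x .
\]
With $c_\beta=\int_0^\infty e^{-x}x^{\beta-1}\dd x$, we have $\gamma_0(k)=c_\beta k^{-\beta}+O(e^{-k})$ for $k\ge1$. Moreover,
\[
\gamma_0(k)+h(k)=b^{-\sigma}\int_0^1e^{-kx}x^{\beta_0-1}\dd x+\int_{1/b}^1e^{-kx}x^{\beta-1}\big(1-(bx)^{-\sigma}\big)\dd x .
\]
In the last integral, $0\le1-(bx)^{-\sigma}\le\sigma\log(bx)\le x^\rho/\rho$. So that integral is $O(k^{-\beta_0-\rho})$. For $M$ large, independently of $n$, the sequences $\gamma_0$ and $\gamma_0+h$ therefore satisfy the covariance condition of $\mathcal A_M$, with $\theta=-\beta$ and $\theta=-\beta_0$ respectively. Finally,
\[
h(0)=b^{-\beta}(1/\beta_0-1/\beta)\le C\epsilon n^{-\beta_0\delta_p}.
\]
With $K=n^{\beta_0/(2p-2)}$ and $m=h(0)/K$, this gives
\begin{equation}\label{eq:Km}
K^{p-2}h(0)\le C,\qquad m^2\le C\epsilon^2n^{-\beta}.
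\end{equation}

\emph{Step 2: a modulated Poisson component.} The sequence $h(k)$, $k\ge0$, is convex and decreases to zero. Hence $h(k)=\sum_{s\ge1}\mu_s(s-k)_+$ with $\mu_s=h(s-1)-2h(s)+h(s+1)\ge0$.

Let $I\sim\mathrm{MC}(1/2,n)$. Given $I$, let $N_{t,s}$, $t\in\Z$, $s\ge1$, be independent Poisson variables. Their means are $2I(t)\mu_s/K^2$ for $s\le n$, and $\mu_s/K^2$ for $s>n$. Define
\[
Z(t)=K\sum_{s\ge1}\sum_{i=0}^{s-1}N_{t-i,s},\qquad
A(t)=\frac1K\sum_{s\le n}\mu_s\sum_{i=0}^{s-1}2I(t-i).
\]
By the quantile transform, both series are non-decreasing functions of $I$ and of independent uniform variables. So they are associated.

The difference $\E[Z(t)\mid I]-A(t)$ is constant, and $\E\Cov(Z(0),Z(k)\mid I)=h(k)$. Hence $\gamma_Z=h+\gamma_A$. We have $0\le A\le2m$. Given $I$, the variable $Z(0)/K$ is Poisson with mean at most $2h(0)/K^2\le1$. So $\E Z(0)^p\le CK^{p-2}h(0)\le C$.

\emph{Step 3: a common Gaussian component.} The spectral density of $e^{-x|k|}$ is
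\[
f_x(\lambda)=\frac{\sinh x}{2\pi(\cosh x-\cos\lambda)} .
\]
The series $A$ is a moving average of $2I$ over $n$ lags, with non-negative weights of sum at most $m$. Therefore $\gamma_A(k)\le m^2e^{1-|k|/n}$, and the spectral density of $A$ is at most $m^2f_{1/n}$.

For $x\in[1/(2n),1/n]$ we have $e^{-x|k|}\ge e^{-|k|/n}$ and $f_x\ge f_{1/n}/3$. So $\gamma_0(k)\ge cn^{-\beta}e^{-|k|/n}$, and the spectral density of $\gamma_0$ is at least $cn^{-\beta}f_{1/n}$. By \eqref{eq:Km}, for small fixed $\epsilon$ the sequence $\gamma_0-\gamma_A$ is non-negative and positive semi-definite.

Let $Y$ be a centered Gaussian series with this autocovariance, independent of $I$ and the $N_{t,s}$. Then $Y+A$ and $Y+Z$ are associated, with autocovariances $\gamma_0$ and $\gamma_0+h$. Both belong to $\mathcal A_M$ for large $M$.

\emph{Step 4: the samples coincide.} By \eqref{eq:off}, $I$ vanishes on $\{1-n,\dots,n\}$ with probability at least $1/(2e)$. The variables $N_{t,s}$ with $s>n$ that enter $Z(1),\dots,Z(n)$ have total mean at most
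\[
K^{-2}\sum_{s>n}(s+n)\mu_s\le2h(0)/K^2\to0 .
\]
So, with probability at least $1/(2e)-o(1)$, both samples equal $Y(1),\dots,Y(n)$. The two values of $\theta$ differ by $\sigma$. For one of the two series, any estimator therefore errs by at least $\sigma/2=\epsilon b^{-\rho}/2$ with probability at least $1/(4e)-o(1)$. Since $1/(4e)>1/12$, the proof is complete.
\end{proof}

\end{document}
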